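# Does a Hard Budget Cost Data? Minimax Treatment Allocation at a Rate Independent of the Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A hard budget couples the treatment decisions of all $m$ units in a deployment batch. The standard guarantee for choosing among $N$ batch policies by empirical welfare maximization (EWM) has order $\sqrt{m\log N/n}$, where $n$ is the sample size. We show that the factor $m$ is real for EWM and can be removed entirely by other methods. For arbitrary hard constraints and any policy class of section VC dimension $d$, we construct an estimator of the conditional average treatment effect (CATE) whose plug-in allocation has regret $O(\sqrt{d/n})$ against the class. This rate is minimax, holds for every $m$, and requires no model for the CATE. The estimator can start from any pilot estimate and adds only $O(1/n)$ to its mean squared error. For $N$ policies, the minimax regret is $(1+o(1))\sqrt{\log N/(2n)}$ uniformly in $m$, and a polynomial-time rule attains this within a factor of two. In contrast, under one budget with integer costs at most $K$, the worst-case regret of EWM has exact order $\min\{K,\sqrt m\}\sqrt{\log N/n}$, capped at one. No method that selects from the class before seeing the batch improves on that order.

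## 1 Introduction

Treatment policies are learned from data on individuals and are often deployed on groups. Under a budget, a matching requirement or local capacities, the treatment of one unit depends on who else is in the group. When units are treated separately, a class of VC dimension $d$ can be learned with regret of order $\sqrt{d/n}$, and EWM is minimax optimal (Kitagawa and Tetenov, 2018). That result does not cover coupled decisions.

Anonymous (2027), which we call the source paper, compares CATE estimation with EWM when every batch must satisfy a hard budget. In a model with four covariate types and batches of three, it shows that CATE estimation wins under correct specification and that enough misspecification favors EWM. For a general class of $N$ policies, its Appendix B bounds the estimation error by a multiple of $\sqrt{\log N/\lfloor n/m\rfloor}$. Thus $m$ observations count as one. If the batch is larger than the sample, its EWM criterion is not defined.

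Sharper concentration inequalities cannot remove this loss. With unequal costs, a change of order $m^{-1/2}$ in the covariate distribution can change the value of a policy by a constant. The best policy in a class can therefore be impossible to identify from fewer than order $m$ observations. This raises our main question:

> *Does a hard constraint increase the amount of data needed to allocate as well as the best policy in a class, when the CATE may be arbitrarily misspecified?*

We prove that it does not. A learner can match the value of the best policy without identifying it, by using the covariates of the deployment batch when it estimates treatment effects.

The paper makes three **contributions**. (1) We construct a CATE estimator whose plug-in allocation has minimax regret under every hard constraint and batch size, while preserving the accuracy of any pilot estimate (Theorem 1). (2) For finite classes, we show that the batch size does not affect even the leading minimax constant, and we give a polynomial-time rule (Theorem 2). (3) We determine the exact order of the loss that unequal costs impose on EWM (Theorem 3), and show that batch-dependent effect estimates are necessary under general constraints (Proposition 2).

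## 2 Related Work

**Policy learning under resource constraints.** Kitagawa and Tetenov (2018) and Athey and Wager (2021) obtain root-$n$ regret for rules that treat units separately. Bhattacharya and Dupas (2012), Sun (2026) and Haghi et al. (2026) impose budgets on population or long-run spending. Boehmer et al. (2024) evaluate index policies with equal costs. Hu et al. (2022) show that plug-in rules can beat direct optimization under correct specification. The batch formulation and the comparison studied here come from the source paper.

**Learning functions of several observations.** The effective sample size $\lfloor n/m\rfloor$ goes back to Hoeffding (1963). Our complexity measure fixes all arguments of a policy but one. It is the analogue of the graph VC dimension of Livni and Mansour (2019), whose uniform convergence bound requires a sample size quadratic in $m$. Related dimensions appear in Coregliano and Malliaris (2024) and Holzman et al. (2026). Our upper bounds avoid uniform estimation of policy values.

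**Calibrated prediction for decisions.** A prediction that is unbiased on the benchmark's decisions and on its own decisions yields a competitive plug-in rule. This principle is due to work on outcome indistinguishability and decision calibration (Zhao et al., 2021; Gopalan et al., 2023; Noarov et al., 2023). The closest result is that of Colini Baldeschi et al. (2025). They post-process a predictor, without increasing its squared error, so that its plug-in matching competes with a finite class of algorithms. Each of their samples is a complete labeled instance, which here would use $m$ observations.

Our construction also uses defensive forecasting (Vovk et al., 2005), Hart's minimax argument for calibration (see Foster and Vohra, 1998), multiplicative weights (Freund and Schapire, 1997; Cesa-Bianchi et al., 2007) and online-to-batch conversion (Cesa-Bianchi et al., 2004). The new step lets one labeled unit do the work of a labeled batch while every allocation stays feasible.

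## 3 Problem Setup

**Data and causal identification:** We observe an i.i.d. sample $\mathcal D_n=\{(X_i,\Gamma_i)\}_{i=1}^n$ from a law $P$. Here $X\in\mathcal X$ is a covariate and $\Gamma$ is a score for the CATE $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$.

**Assumption 1** (Bounded unbiased scores). *$|\Gamma|\le1$ and $\mathbb E[\Gamma\mid X]=\tau(X)$.*

After rescaling, inverse-propensity scores satisfy this in a trial with overlap and bounded outcomes. Conversely, every such law arises from a trial: set $Y(1)=\Gamma/2$ and $Y(0)=-\Gamma/2$, and assign treatment by a fair coin. The trial data are then equivalent to $(X,\Gamma)$ and an independent coin, so our lower bounds hold for trials.

**Assumption 2** (Deployment batch). *The batch $\mathbf X\sim P_X^m$ is independent of $\mathcal D_n$. Only its covariates are observed.*

We call the positions $j=1,\dots,m$ of a batch *seats*.

**Hard constraints:** Each batch $\mathbf x$ has a known nonempty feasible set $\mathcal Z(\mathbf x)\subseteq\{0,1\}^m$, which is otherwise arbitrary. A *hard-budget problem* has costs $c(x)>0$, a budget $B>0$ and
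$$\mathcal Z(\mathbf x)=\Big\{z:\sum_jc(\mathbf x_j)z_j\le B\Big\}.$$
For $p\in\mathbb R^m$, the decoder $D(p;\mathbf x)$ is the lexicographically largest maximizer of $\sum_jz_jp_j$ over $\mathcal Z(\mathbf x)$. A score function $f:\mathcal X\to\mathbb R$ induces the policy $\pi_f(\mathbf x)=D((f(\mathbf x_j))_j;\mathbf x)$. We write $\Pi_{\mathcal F}=\{\pi_f:f\in\mathcal F\}$.

**Value and regret:** A policy maps each batch, possibly at random, to an element of its feasible set. For a class $\Pi$ of deterministic policies, define
$$V(\pi)=\mathbb E\Big[\frac1m\sum_{j=1}^m\pi_j(\mathbf X)\tau(\mathbf X_j)\Big],\qquad \mathcal R_\Pi(\widehat\pi)=\sup_{\pi\in\Pi}V(\pi)-V(\widehat\pi).$$
The value of a learned policy is conditional on $\mathcal D_n$. Regret against the oracle, used in the source paper, differs from $\mathcal R_\Pi$ by a term that does not depend on the learner.

A learner is *proper* if it selects a member of $\Pi$, possibly at random, from $\mathcal D_n$ alone. One example is EWM, which for $n\ge m$ maximizes the average of $m^{-1}\sum_j\pi_j(X_{i_1},\dots,X_{i_m})\Gamma_{i_j}$ over all tuples of distinct indices. Another is CATE regression within $\mathcal F$ followed by decoding. These are the two approaches compared in the source paper.

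Throughout, $C$ and $c_0$ are positive universal constants that may change between occurrences. All given maps are measurable. We take $\Pi$ countable to make suprema and nets measurable. Other classes are covered under the usual measurability conventions.

## 4 Minimax Comparison of CATE Estimation and EWM

We first define the complexity of a batch policy class and prove that it alone controls the attainable regret. We then quantify what proper learners lose and extend the upper bounds to observational data.

### 4.1 The Complexity of a Batch Policy Class

A *context* $u=(j,\mathbf x_{-j})$ consists of a seat and the covariates in all other seats. Let $u[x]$ be the batch obtained by placing $x$ in seat $j$, and set
$$\pi_u(x)=\pi_j(u[x]),\qquad \Pi_u=\{\pi_u:\pi\in\Pi\}.$$
The *section dimension* of $\Pi$ is $\sup_u\mathrm{VC}(\Pi_u)$. It is the usual VC dimension when $m=1$, and it never exceeds $\log_2|\Pi|$.

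**Proposition 1** (Section dimension under a budget). *In a hard-budget problem, suppose the costs take at most $L$ values and $\mathcal F$ lies in a vector space of dimension $q$. Then $\Pi_{\mathcal F}$ has section dimension at most $q+L$, for every $m$ and $B$.*

The proof is in Section B.

### 4.2 A Plug-in Rule Whose Regret Does Not Depend on the Batch Size

**Theorem 1** (Minimax plug-in allocation). *Fix any $m$, any feasible sets, and a class $\Pi$ of section dimension at most $d$, where $d\ge1$. Let $n\ge2$, and let $g:\mathcal X\to[-1,1]$ be any pilot estimate, fixed independently of $\mathcal D_n$. There is a randomized estimator $\widehat\tau(\mathbf x)\in[-1,1]^m$, with plug-in policy $\widehat\pi(\mathbf x)=D(\widehat\tau(\mathbf x);\mathbf x)$, that has the following property. For every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal R_\Pi(\widehat\pi)\le C\,\frac{d+\log(1/\delta)}{\sqrt{dn}},\tag{1}$$
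$$\mathbb E\Big[\frac1m\sum_{j=1}^m\{\widehat\tau_j(\mathbf X)-\tau(\mathbf X_j)\}^2\,\Big|\,\mathcal D_n\Big]\le\|g-\tau\|_{L_2(P_X)}^2+C\,\frac{\log(e/\delta)}n.\tag{2}$$
*In particular, $\mathbb E\mathcal R_\Pi(\widehat\pi)\le C\sqrt{d/n}$.*

*Conversely, for all positive integers $m,d,n$, there are a hard-budget problem and a class of section dimension $d$ for which every learner has $\sup_P\mathbb E\mathcal R_\Pi\ge c_0\min\{1,\sqrt{d/n}\}$.*

The converse is the classical single-unit bound, obtained with a slack budget. The content of the theorem is that no constraint and no batch size makes the problem harder. Using $d+\lceil\log(1/\delta)\rceil$ in place of $d$ turns (1) into $C\sqrt{(d+\log(1/\delta))/n}$. In the setting of Proposition 1, the expected regret is at most $C\sqrt{(q+L)/n}$, whatever the sizes of the costs.

Bounds (1) and (2) hold together. The estimator keeps the squared-error rate of a well-specified pilot, including the parametric rate. If the pilot is wrong, the allocation still has minimax regret.

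To see the idea, fix a context $u$. Any training unit can be placed in the empty seat, so the context has $n$ observations of its own. Learning each seat's decision separately would give the right value, but the $m$ decisions need not be jointly feasible. We therefore learn effect forecasts, because every forecast vector decodes to a feasible allocation. Each context runs tests for bias in the forecast for its empty seat. A batch belongs to $m$ contexts, and each tests a different coordinate of the forecast. This allows one randomized forecast to pass the tests of all $m$ contexts at once. Section C gives the construction and proof.

### 4.3 Finite Classes: The Exact Constant in a Simple Rule

The estimator of Theorem 1 is explicit, but evaluating its recursion directly takes exponential time. For $|\Pi|=N$ there is a simpler rule. Let $\mathbf x^{j\leftarrow x}$ be the batch $\mathbf x$ with seat $j$ replaced by $x$. Set $G_0^\pi=0$ and
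$$G_t^\pi(\mathbf x)=\frac1m\sum_{j=1}^m\Big\{G_{t-1}^\pi(\mathbf x^{j\leftarrow X_t})+\pi_j(\mathbf x^{j\leftarrow X_t})\,\Gamma_t\Big\}.\tag{3}$$
In words, start from the deployment batch and insert training units $t,t-1,\dots,1$ into random seats. Credit $\pi$ with a unit's score if it treats that unit on insertion. Then $G_t^\pi$ is the expected total credit.

The *insertion rule* draws $t$ uniformly from $\{0,\dots,n-1\}$. It then deploys $\pi(\mathbf x)$ with probability proportional to $\exp\{\eta G_t^\pi(\mathbf x)\}$, where $\eta=\sqrt{8\log N/n}$.

**Theorem 2** (Exact minimax constant). *Let $N\ge2$.*

*(a) For every $m$, all feasible sets, every class of $N$ policies and every $P$, the insertion rule satisfies*
$$\mathbb E\mathcal R_\Pi\le\sqrt{\frac{\log N}{2n}}.\tag{4}$$

*(b) A Monte Carlo version satisfies twice this bound and uses $O(n^3N\log N)$ policy evaluations.*

*(c) Suppose $N\to\infty$ and $\log N=o(n)$. For every $m$, there are a hard-budget problem and $N$ score functions for which every learner has $\sup_P\mathbb E\mathcal R_\Pi\ge(1-o(1))\sqrt{\log N/(2n)}$. The $o(1)$ term does not depend on $m$.*

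For example, 5,000 observations suffice to come within $0.022$, in expectation, of the best of 100 arbitrary allocation algorithms on a batch of a million units. The proof is in Section D.

### 4.4 What Does EWM Lose?

**Theorem 3** (The price of proper learning). *Let $m,n,K\ge1$ and $N\ge2$ be integers. Consider hard-budget problems with costs in $\{1,\dots,K\}$, and classes $\Pi=\Pi_{\mathcal F}$ with $|\mathcal F|\le N$.*

*(a) If $n\ge m$, EWM always satisfies $\mathbb E\mathcal R_\Pi\le\min\{K,\sqrt m\}\sqrt{8\log N/n}$.*

*(b) For some such problem and class, with at most two cost levels, every proper learner has*
$$\sup_P\mathbb E\mathcal R_\Pi\ge c_0\min\Big\{1,\ \min\{K,\sqrt m\}\sqrt{\frac{\log N}n}\Big\}.$$

Theorem 3, proved in Section E, identifies the statistical role of heterogeneous costs. With equal costs, EWM has the optimal rate. With costs up to $K$, it needs order $\min\{K^2,m\}$ times as much data as the rules of Theorems 1 and 2. The lower bound applies equally to CATE regression within $\mathcal F$. The local comparison in the source paper is therefore between two procedures that can both be far from minimax for large batches.

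One might hope to avoid the loss by fitting a more flexible function of $x$. Under general constraints this fails too.

**Proposition 2** (Dependence on the batch is necessary). *Let $m\ge300n^2$. There is a problem with one treatment slot per site, and a class $\Pi$ of two score-induced policies, with the following property. Every learner that computes an arbitrary function $\widehat f:\mathcal X\to\mathbb R$ from $\mathcal D_n$ and deploys $\pi_{\widehat f}$ has $\sup_P\mathbb E\mathcal R_\Pi\ge1/25$.*

On the same problem, the insertion rule has expected regret below $0.6/\sqrt n$. The proof is in Section F.

### 4.5 Observational Extension with Doubly Robust Scores

Suppose we observe $(X,A,Y)$ with $|Y|\le1$, under consistency, conditional ignorability and overlap. Let $e$ be the propensity score and $\mu_a$ the outcome regressions. On an independent sample, fit $\widehat\mu_a$ with values in $[-1,1]$ and $\widehat e$ with values in $[\zeta,1-\zeta]$. Define
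$$\widehat\Gamma=\widehat\mu_1(X)-\widehat\mu_0(X)+\frac{A\{Y-\widehat\mu_1(X)\}}{\widehat e(X)}-\frac{(1-A)\{Y-\widehat\mu_0(X)\}}{1-\widehat e(X)}.$$

**Corollary 1** (Estimated scores). *The policy of Theorem 1, applied to $\widehat\Gamma/(2+2/\zeta)$, satisfies*
$$\mathbb E\mathcal R_\Pi\le\frac C\zeta\sqrt{\frac dn}+\frac1\zeta\,\mathbb E\Big[\|\widehat e-e\|_2\big(\|\widehat\mu_0-\mu_0\|_2+\|\widehat\mu_1-\mu_1\|_2\big)\Big].$$

Neither term depends on $m$. The proof is in Section G.

## 5 Conclusion

Coupling treatment decisions through a hard constraint does not increase the minimax regret of policy learning. A CATE plug-in rule attains the single-unit rate under arbitrary misspecification, provided its estimates may use the covariates of the deployment batch. Selecting a policy in advance multiplies the required sample size by order $\min\{K^2,m\}$ under a budget with integer costs at most $K$.

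These are worst-case results, and they do not rank procedures at a fixed distribution. The polynomial-time rule has a guarantee in expectation only. It remains open whether (1) and (2) can be achieved together in polynomial time for finite classes.

## Reproducibility Statement

The paper is theoretical and reports no experiments. Section A states the standard results used, and Sections B–G contain the proofs.

## A Standard Results

Let $\mathcal H$ be a class of $\{0,1\}$-valued functions with VC dimension at most $d$, where $d\ge1$.

**(F1)** For any probability measure $Q$ and $\alpha\in(0,1]$, a subset of $\mathcal H$ with pairwise $L_1(Q)$ distances greater than $\alpha$ has at most $e(d+1)(2e/\alpha)^d$ elements (Haussler, 1995).

**(F2)** If $Q_T$ is the empirical measure of $T$ independent draws from $Q$, then
$$\mathbb E\sup_{h,h'\in\mathcal H\cup\{0\}}\big|(Q_T-Q)|h-h'|\big|\le C\sqrt{d/T}.$$
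This follows from (F1) and the entropy bound of van der Vaart and Wellner (1996, Theorem 2.14.1).

**(F3)** A function of independent variables with bounded differences $b_i$ is sub-Gaussian with variance proxy $\sum_ib_i^2/4$ (McDiarmid, 1989). An order-$m$ U-statistic with kernel in $[-1,1]$ has proxy $1/\lfloor n/m\rfloor$ (Hoeffding, 1963). The maximum of $N$ centered variables with proxy $v$ has mean at most $\sqrt{2v\log N}$.

**(F4)** Let the laws $P_\omega$, $\omega\in\{\pm1\}^d$, satisfy $n\,\mathrm{KL}(P_\omega,P_{\omega'})\le1/2$ whenever $\omega$ and $\omega'$ differ in one coordinate. For uniform $\omega$, every randomized estimator based on $n$ observations gets at least $d/4$ coordinates wrong in expectation. This is Assouad's lemma with Pinsker's inequality (Tsybakov, 2009, Chapter 2).

## B Proof of the Section Dimension Bound

Fix $u=(j,\mathbf x_{-j})$ and $f\in\mathcal F$. For a cost level $c\le B$, let $t_c$ be the best total score on the other seats with budget $B$, minus the best total with budget $B-c$. A unit $x$ of cost $c$ in seat $j$ is treated if $f(x)>t_c$ and untreated if $f(x)<t_c$. All such units with $f(x)=t_c$ give the decoder the same scores and costs, so they receive the same decision. Units with $c>B$ are never treated.

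On any finite subset of $\mathcal X$, we can therefore adjust the thresholds so that $(\pi_f)_u(x)=\mathbf 1\{f(x)-t_{c(x)}>0\}$. The functions $f-t_{c(\cdot)}$ lie in a fixed vector space of dimension at most $q+L$. The positivity sets of a vector space have VC dimension at most its dimension (Dudley, 1978). □

## C Proof of the Minimax Plug-in Theorem

### C.1 Forecasting in all contexts at once

Suppose each context $u$ has a finite nonempty list of *tests*
$$a_{u,i}:\mathcal X\times[-1,1]^m\to[-1/4,1/4],$$
with weights $w_{u,i}>0$ satisfying $\sum_iw_{u,i}\le1$. The tests and weights are measurable in $u$ and are fixed before observing $(X_t,\Gamma_t)_{t\le T}$.

Given a learned kernel $\widehat\mu(\cdot\mid\mathbf x)$ on $[-1,1]^m$, draw a batch $\mathbf X$, a forecast $p\sim\widehat\mu(\cdot\mid\mathbf X)$ and an independent uniform seat $J$. Put
$$U=(J,\mathbf X_{-J}),\qquad \xi=\tau(\mathbf X_J)-p_J.$$
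Let $\overline{\mathbb E}$ denote expectation over these draws with the sample fixed, and let $\nu$ be the law of $U$.

**Lemma 1.** *There is a kernel $\widehat\mu$, constructed from the $T$ observations without knowledge of $P$, such that for every $P$ and $\delta\in(0,1)$ the following holds with probability at least $1-\delta$. Simultaneously for all measurable selections $u\mapsto i(u)$, with $a=a_{U,i(U)}(\mathbf X_J,p)$,*
$$\overline{\mathbb E}[a\xi]\le8\,\overline{\mathbb E}[a^2]+\frac{2\,\overline{\mathbb E}\log(1/w_{U,i(U)})+\log(e/\delta)}T.\tag{5}$$

*Proof.* **Step 1: construction.** Let $\Lambda=\{k/T:k=-T,\dots,T\}^m$. We recursively define positive numbers $W_t(u,i)$ and kernels $\mu_t(\cdot\mid\mathbf x)$ on $\Lambda$, starting from $W_0(u,i)=w_{u,i}$.

Given $W_{t-1}$ and a batch $\mathbf x$, write $u_j=(j,\mathbf x_{-j})$ and
$$A_j(p)=\frac{\sum_iW_{t-1}(u_j,i)\,a_{u_j,i}(\mathbf x_j,p)}{\sum_iW_{t-1}(u_j,i)}.$$
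Choose $\mu_t(\cdot\mid\mathbf x)$ so that
$$\sum_{p\in\Lambda}\mu_t(p\mid\mathbf x)A_j(p)(\gamma-p_j)\le\frac1T\qquad\text{for all }j\le m,\ \gamma\in[-1,1].\tag{6}$$

To see that this is possible, note that (6) is affine in $\gamma$, so it suffices to consider $\gamma=\pm1$. Consider the finite zero-sum game in which one player chooses $p$, the other chooses $(j,\gamma)$, and the first pays $A_j(p)(\gamma-p_j)$. For a mixed strategy of the second player, let $\beta_j$ be the probability of $j$. Let $\bar\gamma_j$ be the conditional mean of $\gamma$ given $j$, set to zero if $\beta_j=0$. Rounding $\bar\gamma$ coordinatewise to $p\in\Lambda$ gives
$$\sum_j\beta_jA_j(p)(\bar\gamma_j-p_j)\le1/T.$$
The minimax theorem now gives (6). For measurability, take the lexicographically smallest point of the compact polytope of solutions.

After observing $(X_t,\Gamma_t)$, update every context $u=(j,\mathbf x_{-j})$ by
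$$r_t(u,i)=\sum_p\mu_t(p\mid u[X_t])\,a_{u,i}(X_t,p)(\Gamma_t-p_j),\qquad W_t(u,i)=W_{t-1}(u,i)\{1+r_t(u,i)\}.$$
Since $|r_t|\le1/2$, the numbers $W_t$ stay positive. The kernel $\mu_t$ depends only on the first $t-1$ observations. Set $\widehat\mu=T^{-1}\sum_t\mu_t$.

**Step 2: a deterministic bound in each context.** The context of seat $j$ in the batch $u[X_t]$ is $u$ itself, whatever the value of $X_t$. Applying (6) to this batch with $\gamma=\Gamma_t$ gives
$$\sum_iW_t(u,i)\le(1+1/T)\sum_iW_{t-1}(u,i).$$
Hence, for all $u$ and $i$,
$$\prod_{t\le T}\{1+r_t(u,i)\}\le e/w_{u,i}.\tag{7}$$

**Step 3: concentration.** Fix $(u,i)$. Let $\mathbb E_{t-1}$ condition on the first $t-1$ observations, and put $\rho_t=\mathbb E_{t-1}[r_t-2r_t^2]$. For $r\ge-1/2$ we have $(1+r)^{-1}\le1-r+2r^2$, so $\mathbb E_{t-1}(1+r_t)^{-1}\le e^{-\rho_t}$. Thus $\prod_{s\le t}e^{\rho_s}/(1+r_s)$ is a supermartingale starting at one. With (7), this yields
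$$\mathbb E\exp\Big\{\sum_t\rho_t(u,i)\Big\}\le e/w_{u,i}.$$
By Tonelli's theorem and Markov's inequality, with probability at least $1-\delta$,
$$\int\sum_iw_{u,i}^2\exp\Big\{\sum_t\rho_t(u,i)\Big\}\,d\nu(u)\le e/\delta.$$
On this event, keep only the term $i(u)$ and apply Jensen's inequality. For every selection,
$$\int\sum_t\rho_t(u,i(u))\,d\nu(u)\le2\,\overline{\mathbb E}\log(1/w_{U,i(U)})+\log(e/\delta).\tag{8}$$

**Step 4: transfer to deployment.** Given $U=u$, the covariate $\mathbf X_J$ has law $P_X$. So does $X_t$ given the past, and $\mathbb E[\Gamma_t\mid X_t]=\tau(X_t)$. For each $(u,i)$, it follows that
$$\frac1T\sum_t\mathbb E_{t-1}r_t(u,i)=\overline{\mathbb E}[a_{u,i}\,\xi\mid U=u],\qquad\frac1T\sum_t\mathbb E_{t-1}r_t(u,i)^2\le4\,\overline{\mathbb E}[a_{u,i}^2\mid U=u].$$
The second relation uses Jensen's inequality and $|\Gamma_t-p_j|\le2$. Substituting both into (8) proves (5). □

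### C.2 The tests

Let $T=\lfloor n/2\rfloor$ and $\varepsilon=\sqrt{d/T}$. Use $T$ observations, with empirical covariate law $Q_T$, to define the tests. Apply Lemma 1 to another $T$ observations, and draw $\widehat\tau(\mathbf x)$ from $\widehat\mu(\cdot\mid\mathbf x)$.

If $\varepsilon\ge1$, then (1) follows from $\mathcal R_\Pi\le1$, and we use only the first test below. Otherwise, let $k_0\ge1$ be the least integer with $4^{-k_0}\le\varepsilon$, and set $\eta_k=2^k\varepsilon/8$ for $0\le k\le k_0$. Since $2^{k_0}<2/\sqrt\varepsilon$, every $\eta_k$ is at most $1/4$.

Let $H_0(u)=\{0\}$. For $1\le k\le k_0$, choose greedily a maximal subset $H_k(u)\subseteq\Pi_u$ with pairwise $L_1(Q_T)$ distances greater than $4^{-k}$. For each $0\le k\le k_0$, every member of $\Pi_u$ is within $4^{-k}$ of $H_k(u)$. By (F1), $\log|H_k(u)|\le Cdk$.

The tests of the context $u=(j,\mathbf x_{-j})$ are:

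1. The accuracy test $\{g(x)-p_j\}/16$, with weight $1/3$.
2. The decoder test $-\eta_0D_j(p;u[x])$, with weight $1/3$.
3. The chaining tests $\eta_k\{h(x)-h'(x)\}$ for $1\le k\le k_0$, $h\in H_k(u)$ and $h'\in H_{k-1}(u)$, each with weight $2^{-k}/(3|H_k(u)||H_{k-1}(u)|)$.

All tests lie in $[-1/4,1/4]$, and the weights sum to at most one. A chaining test at level $k$ has $\log(1/w)\le Cdk$.

Put $\ell=\log(2e/\delta)$ and
$$\Delta=\int\sup_{h,h'\in\Pi_u\cup\{0\}}\big|(Q_T-P_X)|h-h'|\big|\,d\nu(u).$$
By (F2), $\mathbb E\Delta\le C\varepsilon$. Changing one observation changes $\Delta$ by at most $1/T$. By (F3), with probability at least $1-\delta/2$,
$$\Delta\le C\varepsilon+\sqrt{\ell/T}\le C\varepsilon(1+\ell/d).\tag{9}$$
We work on the intersection of this event with the event of Lemma 1 at level $\delta/2$.

### C.3 Accuracy

Write $g$ and $\tau$ for their values at $\mathbf X_J$. Applying (5) to the accuracy test and multiplying by 32 gives
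$$\overline{\mathbb E}\big[2(g-p_J)(\tau-p_J)-(g-p_J)^2\big]\le32(2\log3+\ell)/T.$$
The integrand equals $(\tau-p_J)^2-(\tau-g)^2$. This proves (2).

### C.4 Regret

Fix $\pi\in\Pi$ and write $z=D(p;\mathbf X)$. Since $\pi(\mathbf X)$ is feasible, $\sum_j\{\pi_j(\mathbf X)-z_j\}p_j\le0$. The seat $J$ is independent of $(\mathbf X,p)$, so
$$V(\pi)-V(\widehat\pi)\le\overline{\mathbb E}[\pi_U(\mathbf X_J)\,\xi]+\overline{\mathbb E}[-z_J\,\xi].\tag{10}$$
Apply (5) to the decoder test and use $1/(T\varepsilon)=\varepsilon/d$:
$$\overline{\mathbb E}[-z_J\xi]\le8\eta_0+\frac{2\log3+\ell}{T\eta_0}\le C\varepsilon(1+\ell/d).\tag{11}$$

For the other term, let $h_{k,u}$ be the first nearest point to $\pi_u$ in $H_k(u)$. Then $h_{0,u}=0$ and $Q_T|h_{k,u}-h_{k-1,u}|\le5\cdot4^{-k}$. These functions are binary, so
$$\overline{\mathbb E}\big[(h_{k,U}-h_{k-1,U})^2(\mathbf X_J)\big]\le5\cdot4^{-k}+\Delta.$$
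Select the corresponding chaining test in each context. By (5),
$$\begin{aligned}
\overline{\mathbb E}\big[(h_{k,U}-h_{k-1,U})(\mathbf X_J)\,\xi\big]&\le8\eta_k(5\cdot4^{-k}+\Delta)+\frac{Cdk+\ell}{T\eta_k}\\
&\le8\eta_k\Delta+C\varepsilon2^{-k}(k+\ell/d).
\end{aligned}$$
The remainder satisfies $\overline{\mathbb E}[(\pi_U-h_{k_0,U})(\mathbf X_J)\,\xi]\le2(\varepsilon+\Delta)$. Summing over $k$ and using $\sum_k\eta_k\le1/2$ gives
$$\overline{\mathbb E}[\pi_U(\mathbf X_J)\,\xi]\le6\Delta+C\varepsilon(1+\ell/d).\tag{12}$$
The event on which we work does not depend on $\pi$. Thus (9)–(12) prove (1). The estimator does not depend on $\delta$, so integrating the tail gives the bound in expectation.

### C.5 The converse

Take unit costs, $B=m$, $X$ uniform on $\{1,\dots,d\}$, and let $\mathcal F$ contain all $2^d$ sign functions. The section dimension is $d$. Put $\alpha=\frac14\min\{1,\sqrt{d/n}\}$. Under $P_\omega$, let $\Gamma\in\{\pm1\}$ have mean $\alpha\omega_i$ given $X=i$. For neighboring $\omega$ and $\omega'$,
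$$n\,\mathrm{KL}(P_\omega,P_{\omega'})=\frac{n\alpha}d\log\frac{1+\alpha}{1-\alpha}\le\frac{4n\alpha^2}d\le\frac12.$$
Given a learned policy, define $\widehat\omega_i$ as follows. Simulate a batch from the known covariate law, put type $i$ in a uniform seat, and report $+1$ if that seat is treated and $-1$ otherwise. The expected regret equals $(\alpha/d)\sum_i\mathbb P(\widehat\omega_i\ne\omega_i)$. By (F4), its average over $\omega$ is at least $\alpha/4$. □

## D Proof of the Exact Minimax Constant

### D.1 The insertion rule

For $G\in\mathbb R^\Pi$, let $\Phi(G)=\eta^{-1}\log\sum_\pi e^{\eta G^\pi}$, and let $w^\pi(G)$ be the probability weights proportional to $e^{\eta G^\pi}$. The function $\Phi$ is convex. If the coordinates of $r$ lie in an interval of length one, Hoeffding's lemma gives
$$\Phi(G+r)\le\Phi(G)+\sum_\pi w^\pi(G)r^\pi+\eta/8.$$
Write $\mathbf X^{(j)}=\mathbf X^{j\leftarrow X_t}$. Apply convexity to (3), and then apply this inequality with $r^\pi=\pi_j(\mathbf X^{(j)})\Gamma_t\in\{0,\Gamma_t\}$:
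$$\Phi(G_t(\mathbf X))\le\frac1m\sum_j\Big\{\Phi(G_{t-1}(\mathbf X^{(j)}))+\sum_\pi w^\pi(G_{t-1}(\mathbf X^{(j)}))\,\pi_j(\mathbf X^{(j)})\,\Gamma_t\Big\}+\frac\eta8.$$
Each $\mathbf X^{(j)}$ has law $P_X^m$ and is independent of the first $t-1$ observations. Given those observations and $\mathbf X^{(j)}$, the score $\Gamma_t$ has mean $\tau(\mathbf X^{(j)}_j)$.

Let $\widehat\pi_t$ be the policy that deploys $\pi(\mathbf x)$ with probability $w^\pi(G_t(\mathbf x))$. Taking expectations gives
$$\mathbb E\Phi(G_t(\mathbf X))\le\mathbb E\Phi(G_{t-1}(\mathbf X))+\mathbb EV(\widehat\pi_{t-1})+\eta/8.$$
The same independence, applied to (3), gives $\mathbb EG_t^\pi(\mathbf X)=tV(\pi)$. Since $\Phi(G)\ge G^\pi$ and $\Phi(0)=\eta^{-1}\log N$,
$$nV(\pi)\le\frac{\log N}\eta+\sum_{t=0}^{n-1}\mathbb EV(\widehat\pi_t)+\frac{n\eta}8.$$
Dividing by $n$ and substituting $\eta$ proves (4). □

### D.2 Monte Carlo computation

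Draw independent uniform seats $j_t,\dots,j_1$. Set $\mathbf y^{t+1}=\mathbf x$ and $\mathbf y^s=(\mathbf y^{s+1})^{j_s\leftarrow X_s}$. By induction on (3), the sum $\sum_{s\le t}\pi_{j_s}(\mathbf y^s)\Gamma_s$ is unbiased for $G_t^\pi(\mathbf x)$ given the sample. It lies in $[-n,n]$.

Average $R=\lceil128n^2\log(2N)\rceil$ independent copies to obtain $\widehat G$. By (F3),
$$\mathbb E\|\widehat G-G_t(\mathbf x)\|_\infty\le n\sqrt{2\log(2N)/R}\le1/8.$$
Differentiating $w$ gives $\|w(G)-w(G')\|_1\le2\eta\|G-G'\|_\infty$. Batch values lie in $[-1,1]$, so using $\widehat G$ changes the expected value by at most $\eta/4=\sqrt{\log N/(2n)}$. At most $nNR$ policy evaluations are needed. □

### D.3 The lower bound

Take unit costs, $B=m$, $X$ uniform on $\{\pm1\}^N$, and the coordinate scores $f_k(x)=x^{(k)}$. Fix $b\in(0,1/2)$ and put $\alpha^2=2(1-2b)\log N/n$, so that $\alpha\to0$. Under $P_k$, let $\Gamma\in\{\pm1\}$ have conditional mean $\alpha X^{(k)}$. Then $V(\pi_{f_k})=\alpha/2$.

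Draw the true index $k_*$ uniformly, and let $v$ be its posterior distribution given $\mathcal D_n$. The batch is independent of $(k_*,\mathcal D_n)$. Hence the posterior expected value of any learned policy is at most
$$\alpha\,\mathbb E_X\Big(\sum_kv_kX^{(k)}\Big)_+\le\frac\alpha2\|v\|_2.$$
Since $\mathbb E\|v\|_2^2=\mathbb Ev_{k_*}$, the average regret is at least $\frac\alpha2\{1-(\mathbb Ev_{k_*})^{1/2}\}$.

It remains to show that $\mathbb Ev_{k_*}\to0$. Under $P_0$, let $\Gamma$ be a fair sign independent of $X$. The likelihood ratio of $P_k^n$ to $P_0^n$ is $L_k=\prod_i(1+\alpha X_i^{(k)}\Gamma_i)$. Splitting on the event $L_k\le N^{1-b}$ and using $\sum_kv_k=1$ gives
$$\mathbb Ev_{k_*}=\frac1N\sum_k\mathbb E_0[L_kv_k]\le N^{-b}+P_1^n(L_1>N^{1-b}).$$
Under $P_1$, $\log L_1$ has mean $n\alpha^2(1+o(1))/2=(1-2b+o(1))\log N$ and variance $O(\log N)$. By Chebyshev's inequality, the last probability tends to zero. No step depends on $m$. Letting $b\downarrow0$ proves part (c). □

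## E Proof of the Price of Proper Learning

### E.1 The upper bound for EWM

The next lemma is a one-dimensional form of the exchange argument behind proximity bounds in integer programming (Eisenbrand and Weismantel, 2018).

**Lemma 2.** *With costs in $\{1,\dots,K\}$, changing the unit in one seat changes $\pi_f$ in at most $4K-2$ other seats.*

*Proof.* Add $\epsilon2^{-i}$ to the score in seat $i$. For small $\epsilon>0$, distinct sets of seats have distinct totals in each of the two batches, and the decoder returns the unique maximizer. Every treated seat then has a positive score.

Let $S$ and $S'$ be the treated sets among the unchanged seats. They are optimal on these seats for two residual budgets that differ by at most $K$. Put $I=S\setminus S'$ and $I'=S'\setminus S$. No nonempty subsets of $I$ and $I'$ have equal cost, since exchanging them would improve $S$ or $S'$.

If $I'$ is nonempty, none of its members can be added to $S$. So $S$ leaves less than $K$ of its residual budget unused, and $c(I')-c(I)<2K$. This inequality is trivial if $I'$ is empty. By symmetry, $|c(I)-c(I')|<2K$.

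Give the costs in $I$ positive signs and those in $I'$ negative signs. List them by taking a positive term when the running sum is nonpositive, and a negative term otherwise. When the required kind runs out, append the remaining terms. Until then the running sum stays in $(-K,K]$, and afterwards it moves monotonically to $c(I)-c(I')$.

All partial sums, including the initial zero, are therefore integers in $(-2K,2K)$. They are distinct, because a repetition would give two subsets of equal cost. Hence $|I|+|I'|+1\le4K-1$. □

By Lemma 2, changing one observation changes the EWM kernel by at most $4K/m$. Each observation appears in a fraction $m/n$ of the tuples, so the criterion $\widehat V(\pi)$ changes by at most $4K/n$. By (F3), it is sub-Gaussian around its mean $V(\pi)$, with proxy at most $\min\{4K^2,2m\}/n$. Therefore
$$\mathbb E\mathcal R_\Pi\le\mathbb E\max_\pi\{\widehat V(\pi)-V(\pi)\}\le\sqrt{8\min\{K^2,m\}\log N/n}.\qquad\square$$

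### E.2 The lower bound

Let $d=\lfloor\log_2N\rfloor$. For $m<1024$, the claim follows from Section C.5. For $m\ge1024$, set
$$\kappa=\min\{K,\lfloor\sqrt m/32\rfloor\},\quad\lambda=\frac m{32\kappa},\quad b=\Big\lceil\frac{m-1}4+4\lambda\Big\rceil,\quad\alpha=\min\Big\{\frac1{8\kappa},\frac12\sqrt{\frac dn}\Big\}.$$
Then $\lambda\ge\sqrt m$ and $\kappa\ge\min\{K,\sqrt m\}/64$. Let the budget be $B=\kappa b$. For $\omega,\sigma\in\{\pm1\}^d$, define the laws $P_\omega$ and scores $f_\sigma$ as follows.

| Type | Probability under $P_\omega$ | Cost | $\Gamma=\tau$ | Score $f_\sigma$ |
|---|---|---|---|---|
| $0$ | $1/2$ | $1$ | $1$ | $1$ |
| $(i,s)$, $i\le d$, $s=\pm1$ | $(1+\alpha\omega_is)/(4d)$ | $\kappa$ | $0$ | $-2\kappa\sigma_is$ |

Call a unit *active* if it has type $(i,-\sigma_i)$ for some $i$. With $\mathrm{Ham}$ denoting Hamming distance, a unit is active with probability
$$\beta=\frac{1-\alpha}4+\frac{\alpha\,\mathrm{Ham}(\sigma,\omega)}{2d}.\tag{13}$$
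Suppose a batch has $M_0$ units of type $0$ and $M_1$ active units. Active units have score-to-cost ratio two, type $0$ has ratio one, and all other scores are negative. The decoder therefore treats $\min\{M_1,b\}$ active units and
$$\varphi(M_0,M_1)=\min\{M_0,\kappa(b-M_1)_+\}$$
units of type $0$. Its value is $v(\beta)=\mathbb E\varphi(M_0,M_1)/m$. Differentiating the multinomial law gives
$$v'(\beta)=\mathbb E\{\varphi(M_0',M_1'+1)-\varphi(M_0',M_1')\},$$
where $M_0'$ and $M_1'$ are the counts among $m-1$ units. The difference inside the expectation is never positive. It equals $-\kappa$ when $1\le b-M_1'\le M_0'/\kappa$.

Let $|\beta-1/4|\le\alpha/4$. Then $|\mathbb EM_1'-(m-1)/4|\le\lambda$, and Chebyshev's inequality gives
$$\mathbb P(|M_1'-\mathbb EM_1'|>\lambda)\le1/4,\qquad\mathbb P(M_0'<m/4)\le1/4.$$
Outside these two events,
$$1\le2\lambda\le b-M_1'\le6\lambda+1\le\frac m{4\kappa}\le\frac{M_0'}\kappa.$$
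Thus $v'(\beta)\le-\kappa/2$ on this interval. By (13), choosing $f_\sigma$ instead of $f_\omega$ loses at least $\kappa\alpha\,\mathrm{Ham}(\sigma,\omega)/(4d)$.

For neighboring $\omega$ and $\omega'$,
$$n\,\mathrm{KL}(P_\omega,P_{\omega'})=\frac{n\alpha}{2d}\log\frac{1+\alpha}{1-\alpha}\le\frac{2n\alpha^2}d\le\frac12.$$
By (F4), every proper learner has average regret at least
$$\frac{\kappa\alpha}{16}=\min\Big\{\frac1{128},\frac\kappa{32}\sqrt{\frac dn}\Big\}.\qquad\square$$

## F Proof That Dependence on the Batch Is Necessary

A covariate is a pair $(i,r)$ of a site $i\in\{1,\dots,m\}$ and a role $r\in\{0,\pm1\}$. An allocation is feasible if it treats at most one unit at each site.

Draw independent fair signs $\omega,s_1,\dots,s_m$, which determine $P$ as follows. The site is uniform. At site $i$, the role is $0$ or $s_i$ with equal probability. Set $\Gamma=\tau=\omega s_i$ for role $0$, and $\Gamma=\tau=0$ otherwise. The two score functions are $f_\sigma(i,r)=2-\sigma r$, for $\sigma=\pm1$.

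First consider $\pi_{f_\omega}$. If $\omega s_i=1$, it treats a role-$0$ unit at site $i$ whenever one is present. If $\omega s_i=-1$, it does so only when the other role is absent. Averaged over the signs, its value is half the probability that both roles appear at a given site. Counting only batches with exactly one unit of each role there gives
$$\mathbb EV(\pi_{f_\omega})\ge\frac12\cdot\frac{m(m-1)}{4m^2}\Big(1-\frac1m\Big)^{m-2}\ge\frac1{8e}>0.045.$$

Now consider any learned $\widehat f$. The decoder, including its tie-breaking, acts separately on the sites. Thus
$$V(\pi_{\widehat f})=\frac1m\sum_i\omega s_i\phi_i,$$
where $\phi_i\in[0,1]$ is the probability of treating a role-$0$ unit at site $i$. This probability depends only on $\widehat f$ and $s_i$.

Condition on the sites of the training units and on which of them have role $0$. The sites are distinct with probability at least $1-n^2/(2m)$. In that case, the sample reveals exactly one of $s_i$ and $\omega s_i$ at each visited site. So $\omega$ is independent of the sample and the unvisited signs taken together, and every unvisited site contributes zero in expectation. Therefore
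$$\mathbb EV(\pi_{\widehat f})\le\frac nm+\frac{n^2}{2m}\le0.005.$$
The average regret exceeds $0.04$. □

## G Doubly Robust Scores

Condition on the nuisance estimates. We have $|\widehat\Gamma|\le2+2/\zeta$. The function $\widetilde\tau(x)=\mathbb E[\widehat\Gamma\mid X=x]$ satisfies the standard identity
$$\widetilde\tau-\tau=(\widehat e-e)\Big\{\frac{\widehat\mu_1-\mu_1}{\widehat e}+\frac{\widehat\mu_0-\mu_0}{1-\widehat e}\Big\}.$$
Theorem 1 bounds the expected regret computed with $\widetilde\tau$ by $C\zeta^{-1}\sqrt{d/n}$. Any two policies differ by at most one in each seat. Replacing $\widetilde\tau$ by $\tau$ therefore changes their value difference by at most $\mathbb E|\widetilde\tau(X)-\tau(X)|$. The identity and the Cauchy–Schwarz inequality complete the proof of Corollary 1. □
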